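# Minimax rates for single-pass gradient-free nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of a sum of $n$ nonconvex functions of $d$ variables when the components are visited once, in random order, and each can be evaluated at $N$ points. In this setting, Akyildiz, Crisan and Míguez bounded the error of a sequential Monte Carlo optimizer by $\mathcal O(N^{-(1-\varepsilon)/(2d+2)})$, with a constant that grows exponentially in the number of mini-batches. Under their smoothness assumption, on a cube, we give a scheme with the same evaluation budget and error of order $N^{-1-1/d}\min\{n,\sqrt{n\log N}\}$. For $d\ge2$ we prove that no adaptive randomized scheme does better, up to a constant that depends only on $d$. For components that are merely Lipschitz and $d\ge3$, we show that the optimal error is of order $N^{-1/d}\big(n^{1-1/d}+\min\{n^{d/(d+1)},(n^d\log N)^{1/(d+2)}\}\big)$. A bank of non-interacting particle tournaments attains this rate on any compact set. Both lower bounds are specific to a single pass, since a second pass beats them.

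## 1 Introduction

Fitting a model to a large data set usually leads to a problem of the form

$$\min_{\theta\in\Theta} f(\theta)=\sum_{i=1}^n f_i(\theta),\tag{1.1}$$

with $\Theta\subset\mathbb R^d$ compact and one component per observation. When the components are nonconvex and their gradients are unavailable, a global minimum has to be located from function values alone. When $n$ is large, it is also desirable to load each component only once.

Particle methods fit these constraints (Stinis 2012). Each sampler in the parallel sequential Monte Carlo optimizer (PSMCO) of Akyildiz et al. (2020) makes one pass over the shuffled components and evaluates each of them at $N$ particles. It then returns the particle that maximizes a kernel density estimator (Crisan and Míguez 2014). Theorem 3 and Corollary 2 of Akyildiz et al. (2020) state that this particle $\theta^N$ satisfies

$$f(\theta^N)-\min_\Theta f\le W N^{-\frac{1-\varepsilon}{2(d+1)}}\tag{1.2}$$

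for large $N$ and an almost surely (a.s.) finite variable $W$. The constants in the proof at least double with every mini-batch, and $W$ contains the factor $e^{\|f\|_\infty}$.

Later work on particle optimizers has pursued other questions. Gerber and Heine (2021) and Gerber and Douc (2022) study convergence to the maximizer of an expected log-likelihood as the number of independent observations grows. Cuin et al. (2026) use particles to estimate intractable gradients.

Approximation theory provides a stronger benchmark than (1.2). Evaluating all the components on one grid gives error $\mathcal O(nN^{-1/d})$ in the Lipschitz case (Novak 1988). The smoothness assumed by Akyildiz et al. (2020) is a hybrid of mixed and isotropic smoothness. For such functions on a cube, optimized sparse grids (Griebel and Knapek 2000; Dũng 2016) give $\mathcal O(nN^{-1-1/d})$. Neither bound gains anything from the sum structure.

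Multilevel Monte Carlo does exploit that structure. Heinrich and Sindambiwe (1999) and Heinrich (2023) obtained upper and lower bounds for approximating a parameter-dependent mean. Sparse versions were developed by Haji-Ali et al. (2016) and by Nobile et al. (2018), who also build surrogates for optimization. Eldowa et al. (2026) combine a hierarchical partition with two evaluations per round to reduce the cumulative regret of Lipschitz bandits. These results concern approximation with unrestricted access to the data, or regret. To our knowledge, the best accuracy attainable for (1.1) in one pass has not been determined.

In this paper we determine it, jointly in $n$ and $N$. Under the smoothness assumption of Akyildiz et al. (2020), on a cube of dimension $d\ge2$, the minimax error is of order

$$N^{-1-1/d}\min\{n,\sqrt{n\log N}\}.\tag{1.3}$$

The exponent of $N$ thus exceeds one in every dimension. For Lipschitz components and $d\ge3$, the minimax error is of order

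$$N^{-1/d}\Big(n^{1-1/d}+\min\big\{n^{\frac d{d+1}},\,(n^d\log N)^{\frac1{d+2}}\big\}\Big).\tag{1.4}$$

The upper and lower bounds match with no logarithmic gap. Reaching (1.3) requires a change of algorithm, because no estimator that returns a PSMCO particle can attain it (Section 4.1).

The scheme behind (1.3) combines the sparse-grid and multilevel ideas cited above. The main novelties are the scheme behind (1.4) and the two lower bounds. These bounds cannot follow from counting evaluations, because they fail once a second pass is allowed.

Section 2 sets out the model, Section 3 describes the two schemes and Section 4 states the results. Section 5 concludes, and the Appendix contains the proofs.

### Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb N_0=\{0,1,\dots\}$, and $\mathsf D^\alpha$ for the partial derivative with multi-index $\alpha$. The letters $c,C$ denote positive constants that depend only on $d$, and $\asymp$ means equality up to such constants. Throughout, $n\ge2$, $N\ge3$ and

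$$\beta=1+\frac1d,\qquad \gamma=\frac1{\max\{d,2\}},$$

$$\psi_N(t)=\min\{t,\sqrt{t\log N}\},\qquad \Psi_N(n)=\min_{m\in\mathbb N,\ 1\le m\le n/2}\{nm^{-\gamma}+\psi_N(m)\}.$$

Balancing the two terms, separately for each branch of $\psi_N$, gives

$$\Psi_N(n)\asymp n^{1-\gamma}+\min\big\{n^{\frac1{1+\gamma}},\,(n(\log N)^\gamma)^{\frac1{1+2\gamma}}\big\}.$$

We set $\ell_n=(\log 2n)^{3/2}$ if $d=2$, and $\ell_n=1$ otherwise.

## 2 Stochastic optimization in a single pass

Let $\sigma$ be a uniform random permutation of $[n]$. Put $g_t=f_{\sigma(t)}$ and $F_t=g_1+\dots+g_t$, so that $F_n=f$.

At step $t$, a *single-pass scheme* evaluates $g_t$ at no more than $N$ points of $\Theta$, after which $g_t$ is no longer available. Each point may depend measurably on all previously observed values and on independent randomness. After step $n$ the scheme returns any point $\hat\theta\in\Theta$. Its *error* is $f(\hat\theta)-\min f$.

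We consider two kinds of components.

**Assumption 1.** $\Theta=[0,1]^d$, and $\mathsf D^\alpha f_i$ exists and is $L$-Lipschitz for all $i$ and all $\alpha\in\{0,1\}^d$.

**Assumption 2.** $\Theta\subset[0,1]^d$ is nonempty and compact, and every $f_i$ is $L$-Lipschitz.

Other boxes and compact sets are covered by rescaling. For $\Theta=[0,1]^d$, let $R_{\rm mix}(n,N)$ and $R_{\rm Lip}(n,N)$ denote the minimax errors

$$\inf_{\text{schemes}}\ \sup_{f_1,\dots,f_n}\ \mathbb E\big[f(\hat\theta)-\min f\big]$$

under Assumptions 1 and 2, respectively.

The bound (1.2) concerns one PSMCO sampler, which is a single-pass scheme whatever its mini-batch size. If only mini-batch sums can be observed, our results apply with these sums as the components. With this convention and a uniform prior, the sampler has potentials $G_t=e^{-g_t}$ and targets the densities $\pi_t\propto e^{-F_t}$. Assumption 3 of Akyildiz et al. (2020) requires $\mathsf D^\alpha\pi_t$ to be Lipschitz for all $t$ and all $\alpha\in\{0,1\}^d$. It implies our assumptions.

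**Proposition 1.** *Suppose that the densities $\pi_t$ have this property on a compact set $\Theta\subset[0,1]^d$. Then Assumption 2 holds for some $L<\infty$. If $\Theta=[0,1]^d$, so does Assumption 1.*

*Proof.* Given in Appendix A.1.

## 3 The algorithms

### 3.1 A randomized sparse grid

The first scheme estimates $F_t$ directly, in the Faber–Schauder basis. Let $X_0=\{0,1\}$, and for $l\ge1$ let $X_l$ consist of the odd multiples of $2^{-l}$ in $(0,1)$. For $x\in X_l$, define $\phi_x(y)=\max\{0,1-2^l|y-x|\}$ and

$$c_x(g)=\begin{cases}g(x),&l=0,\\ g(x)-\tfrac12\big(g(x-2^{-l})+g(x+2^{-l})\big),&l\ge1.\end{cases}$$

For $\mathbf l\in\mathbb N_0^d$ and $x\in X_{\mathbf l}=X_{l_1}\times\dots\times X_{l_d}$, define $\phi_x$ and $c_x$ as tensor products. Then $c_x(g)$ uses at most $3^d$ values of $g$, and $\sum_{x\in X_{\mathbf l}}\phi_x\le1$.

In the spirit of optimized sparse grids, we arrange the points in layers $Y_k$ that penalize anisotropy:

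$$\delta(\mathbf l)=|\mathbf l|_\infty-\frac{|\mathbf l|_1}d,\qquad k(\mathbf l)=|\mathbf l|_1+\Big\lceil\frac{\delta(\mathbf l)}3\Big\rceil,\qquad Y_k=\bigcup_{k(\mathbf l)=k}X_{\mathbf l}.$$

**Lemma 1.** *Put $b_{\mathbf l}=2^{-|\mathbf l|_1-|\mathbf l|_\infty}$. There is an integer $A=A(d)$ such that, for all $k\ge0$,*

$$|Y_k|\le A2^k,\qquad \sum_{k(\mathbf l)=k}(1+\delta(\mathbf l))\,b_{\mathbf l}\le A2^{-\beta k}.\tag{3.1}$$

*If $g$ is as in Assumption 1, then $|c_x(g)|\le Lb_{\mathbf l}$ for $x\in X_{\mathbf l}$ and $\mathbf l\ne0$, and $g=\sum_k\sum_{x\in Y_k}c_x(g)\phi_x$ uniformly.*

*Proof.* Given in Appendix A.2.

Let $N\ge N_0:=3^{d+1}A$, and let $J$ be the largest integer with $N_02^J\le N$. For each $j\ge1$, split $Y_{J+j}$ into $2^j$ groups, possibly empty, of at most $A2^J$ points each. Coarse coefficients are accumulated exactly, and fine ones are sampled by drawing a random level, as in Rhee and Glynn (2015).

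**Algorithm 1.** Start with $S_x=0$ for all $x$. At step $t$:

1. Add $c_x(g_t)$ to $S_x$ for every $x\in Y_0\cup\dots\cup Y_J$.
2. Independently of everything else, draw $j\ge1$ with probability $2^{-j}$, and then one of the groups of $Y_{J+j}$ uniformly. Add $4^jc_x(g_t)$ to $S_x$ for every $x$ in this group.
3. If an estimate is wanted, let $r$ be the largest integer with $4^r\le\max\{1,t/\log N\}$, and return a minimizer $\theta_t^N$ of
$$F_t^N=\sum_{k=0}^{J+r}\sum_{x\in Y_k}S_x\phi_x.$$

Each step computes at most $3A2^J$ coefficients, so it uses at most $N$ evaluations. The scheme needs neither $n$ nor $L$. Since $F_t^N$ is piecewise multilinear on the grid of mesh $2^{-J-r}$, its minimum is attained at a node of that grid.

### 3.2 A bank of tournaments

The second scheme gives each worker a small part of $\Theta$. A *cell of level $j$* is a nonempty intersection of $\Theta$ with a cube of the dyadic partition of $[0,1]^d$ of mesh $2^{-j}$. Each cell has at most $2^d$ children. Fix an *anchor* $a_V\in V$ in every cell $V$.

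In this scheme, $J$ is the largest integer with $(2^d+1)2^{dJ}\le N$, and there is one worker per cell of level $J$. Let $m$ attain the minimum defining $\Psi_N(n)$. Each worker uses the first $m$ components to select a particle, and the remaining ones to score it. Selection is by a knockout tournament whose later matches are longer, a device from noisy maximum finding (Feige et al. 1994; see also Even-Dar et al. 2002).

For a depth $H\ge0$ and $0\le j<H$, set

$$m_j=\lceil4^{H-j}\mu_j\rceil,\qquad \mu_j=\begin{cases}2^{j/2},&d=1,\\ 1,&d=2,\\ 2^{(H-j)/2},&d\ge3.\end{cases}$$

Take the largest $H$ for which $\Lambda(H):=\sum_{j<H}2^{dj}m_j\le m$.

**Algorithm 2.** All workers read the same sequence $g_1,\dots,g_n$. The worker of cell $V$ proceeds as follows.

1. Declare the anchor of each cell of level $J+H$ in $V$ to be the *survivor* of that cell.
2. For $j=H-1,\dots,0$, visit the cells $V'\subset V$ of level $J+j$ in a fixed order. Evaluate the next $m_j$ components at the survivors of the children of $V'$. The one with the smallest total becomes the survivor of $V'$. By step $m$, this yields the survivor $\vartheta_V$ of $V$.
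3. Also evaluate $g_t(a_V)$ at every step, and $g_t(\vartheta_V)$ at every step $t>m$. Compute the score
$$\hat f_V=\sum_{t=1}^ng_t(a_V)+\frac n{n-m}\sum_{t>m}\big(g_t(\vartheta_V)-g_t(a_V)\big).$$

The output $\theta^N$ is the survivor $\vartheta_V$ with the smallest score.

Each worker makes at most $2^d+1$ evaluations per step, so the budget is respected. The workers communicate only to compare their final scores.

## 4 Analysis

We begin with a uniform bound for Algorithm 1.

**Theorem 1.** *Let Assumption 1 hold and $N\ge N_0$. For every fixed order of the components, every $t\in[n]$ and every $u\ge0$,*

$$\mathbb P\Big(\|F_t^N-F_t\|_\infty>C(1+u)LN^{-1-1/d}\psi_N(t)\Big)\le N^{-u}.$$

The following consequence takes the place of Theorem 3 and Corollaries 2 and 3 of Akyildiz et al. (2020).

**Corollary 1.** *Let Assumption 1 hold and let $\theta_t^\star$ maximize $\pi_t$. There is a random variable $W_t$, with $\mathbb EW_t\le C$, such that a.s., for all $N\ge N_0$,*

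$$\frac{\pi_t(\theta_t^\star)-\pi_t(\theta_t^N)}{\pi_t(\theta_t^\star)}\le F_t(\theta_t^N)-\min F_t\le W_tL\,\frac{\min\{t,\sqrt{t\log N}\}}{N^{1+1/d}}.$$

*Proof.* Both statements are proved in Appendix A.3.

**Remark 1.** Since the order is arbitrary, any positive prior density $\pi_0$ that can be evaluated is covered by adding $-\log\pi_0$ to $g_1$.

The next result needs no derivatives and improves (1.2) on every compact search space.

**Theorem 2.** *Let Assumption 2 hold and $N\ge2^d+1$. The error of Algorithm 2 never exceeds $CLnN^{-1/d}$, and*

$$\mathbb E\big[f(\theta^N)-\min f\big]\le CL\,\ell_n\,N^{-1/d}\,\Psi_N(n).$$

*Proof.* Given in Appendix A.4.

We now turn to lower bounds, which hold for all single-pass schemes.

**Theorem 3.** *For all $n\ge2$ and $N\ge3$:*

1. *if $d\ge2$, then $R_{\rm mix}(n,N)\ge cLN^{-1-1/d}\psi_N(n)$;*
2. *if $d\ge1$, then $R_{\rm Lip}(n,N)\ge cLN^{-1/d}\Psi_N(n)$;*
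3. *if $d=1$, then $R_{\rm mix}(n,N)\ge cLN^{-2}\Psi_N(n)$.*

*Proof.* Given in Appendix A.5.

Together with Corollary 1 and Theorem 2, this establishes (1.3) and (1.4).

**Corollary 2.** *Uniformly in $n\ge2$ and $N\ge N_0$,*

$$R_{\rm mix}(n,N)\asymp LN^{-1-1/d}\psi_N(n)\quad(d\ge2),\qquad R_{\rm Lip}(n,N)\asymp LN^{-1/d}\Psi_N(n)\quad(d\ne2).$$

Finally, we show that these rates depend on the restriction to one pass.

**Proposition 2.** *Let $N\ge N_0$. With two passes, each using at most $N$ evaluations per component, one can achieve expected error at most $CLN^{-1-1/d}\sqrt n$ under Assumption 1, and at most $CL\ell_nN^{-1/d}n^{1-\gamma}$ under Assumption 2.*

*Proof.* Given in Appendix A.6.

### 4.1 Discussion

No sharper analysis of the PSMCO could give (1.3). Suppose that its prior is uniform on the cube. Suppose also that, at each of $T$ steps, each particle is jittered with probability at most $N^{-1/2}$ by a kernel with density at most $\bar\tau$. Every particle location is a draw from the prior or from this kernel. The expected number of such draws in a ball of radius $\rho$ is at most $C(N+\bar\tau T\sqrt N)\rho^d$. Hence, for large $N$, with probability at least $1/2$ no particle comes within $cN^{-1/d}$ of a given point $\theta^\star$. For $f_i(\theta)=\|\theta-\theta^\star\|^2$, every particle then has error at least $cnN^{-2/d}$, which decays more slowly than (1.3) when $d\ge2$.

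The one-pass rates exceed those of Proposition 2 by a factor of at most $C\sqrt{\log N}$. In the regime of (1.2), where $n$ is fixed and $N\to\infty$, this factor is a power of $n$. For $d\ge3$, the dependence on $n$ in that regime is as follows.

| | Assumption 1: factor of $N^{-1-1/d}$ | Assumption 2: factor of $N^{-1/d}$ |
|---|---|---|
| One common grid | $n$ | $n$ |
| One pass, exact order | $n$ | $n^{d/(d+1)}$ |
| Two passes, upper bound | $n^{1/2}$ | $n^{(d-1)/d}$ |

For large data sets, where $n\ge\log N$, Algorithm 1 improves on a common sparse grid by the factor $\sqrt{n/\log N}$.

A factor of the form $\psi_N(n)$ is familiar from the uniform approximation of vector-valued means (Heinrich and Sindambiwe 1999; Heinrich 2023). Proposition 2 shows that such lower bounds do not carry over to minimization. Our proof plants a best region and changes measure, as is usual for bandits (Mannor and Tsitsiklis 2004), but it uses two kinds of decoy. Early in the pass, the best region resembles a decoy of the first kind, so the scheme misses many of its values. Without those values, the scheme cannot later single it out among the decoys of the second kind.

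## 5 Conclusions

We have found the exact order of the error of single-pass gradient-free minimization, under the smoothness assumption of Akyildiz et al. (2020) and under a Lipschitz assumption. Two cases retain a logarithmic gap: at most $\sqrt{\log N}$ under Assumption 1 with $d=1$, and at most $(\log 2n)^{3/2}$ under Assumption 2 with $d=2$.

The results count function evaluations. Algorithm 2 also needs only $\mathcal O(nN)$ arithmetic operations once the cells are given. In Algorithm 1, an exhaustive search for the minimum of $F_t^N$ may visit $\mathcal O((N\sqrt t)^d)$ nodes. The constants grow quickly with $d$, and we have not assessed practical performance.

## A Appendix

### A.1 Proof of Proposition 1

Each $\pi_t$ is continuous and positive on a compact set, so it is bounded away from zero. Hence $\log\pi_t$ and $1/\pi_t$ are Lipschitz. On the cube, for $0\ne\alpha\in\{0,1\}^d$, the function $\mathsf D^\alpha\log\pi_t$ is a polynomial in $1/\pi_t$ and the derivatives $\mathsf D^{\alpha'}\pi_t$ with $\alpha'\le\alpha$. These are bounded and Lipschitz, so $\mathsf D^\alpha\log\pi_t$ is Lipschitz. Finally, $g_t$ differs from $\log\pi_{t-1}-\log\pi_t$ by a constant. ∎

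### A.2 Proof of Lemma 1

Associate with $\mathbf l$ the vector $v=(|\mathbf l|_\infty-l_i)_{i\le d}\in\mathbb N_0^d$, so that $\delta(\mathbf l)=|v|_1/d$. The pair $(v,k(\mathbf l))$ determines $\delta(\mathbf l)$, then $|\mathbf l|_1$, then $|\mathbf l|_\infty$, and hence $\mathbf l$. Therefore

$$\sum_{k(\mathbf l)=k}(1+\delta(\mathbf l))2^{-\delta(\mathbf l)/3}\le A_0:=\sum_{v\in\mathbb N_0^d}\Big(1+\frac{|v|_1}d\Big)2^{-|v|_1/(3d)}<\infty.$$

If $k(\mathbf l)=k$ and $\delta=\delta(\mathbf l)$, then $k-1-\delta/3\le|\mathbf l|_1\le k-\delta/3$. Since $\beta\le2$,

$$|X_{\mathbf l}|\le2^{d+|\mathbf l|_1}\le2^{d+k-\delta/3},\qquad b_{\mathbf l}=2^{-\beta|\mathbf l|_1-\delta}\le4\cdot2^{-\beta k-\delta/3}.$$

This proves (3.1) with $A=\lceil2^{d+2}A_0\rceil$.

In one variable, for $l\ge1$ and $h=2^{-l}$,

$$c_x(g)=\int_{x-h}^x\tfrac12\big(g'(y)-g'(y+h)\big)\,\mathrm dy.$$

Apply this identity in each coordinate with $l_i\ge1$, and let $\alpha$ be the indicator vector of these coordinates. Then $c_x(g)$ is the integral of an iterated half-difference of $\mathsf D^\alpha g$ over a box of volume $2^{-|\mathbf l|_1}$. The half-difference in a coordinate with $l_i=|\mathbf l|_\infty$ is at most $L2^{-|\mathbf l|_\infty}$ in absolute value. The other half-differences do not increase the supremum norm. Thus $|c_x(g)|\le Lb_{\mathbf l}$.

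The sum of the terms $c_x(g)\phi_x$ with $|\mathbf l|_\infty\le M$ is the multilinear interpolant of $g$ on the grid of mesh $2^{-M}$, which converges uniformly to $g$. By (3.1), the series converges absolutely and uniformly, so it can be regrouped by layers. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

The layers $k\le J$ are computed exactly. The choice of $r$ gives $t2^{-r}\le2\psi_N(t)$. By Lemma 1, the layers $k>J+r$ therefore contribute at most

$$tLA\sum_{k>J+r}2^{-\beta k}\le tLA2^{-\beta J}2^{-r}\le2LA2^{-\beta J}\psi_N(t).\tag{A.1}$$

Since $2^{-J}\le2N_0/N$, this proves the theorem when $r=0$.

Let $r\ge1$, so that $\psi_N(t)=\sqrt{t\log N}$. For $j\ge1$ and $x\in X_{\mathbf l}\subset Y_{J+j}$,

$$S_x-c_x(F_t)=\sum_{i=1}^t(4^j\eta_i-1)c_x(g_i),$$

where the $\eta_i$ are independent Bernoulli variables with mean $4^{-j}$. The summands are centered, bounded by $4^jLb_{\mathbf l}$, and have variance at most $4^jL^2b_{\mathbf l}^2$. Bernstein's inequality gives, for $v>0$,

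$$\mathbb P\Big(|S_x-c_x(F_t)|>Lb_{\mathbf l}\big(2^j\sqrt{2tv}+4^jv\big)\Big)\le2e^{-v}.\tag{A.2}$$

For $j\le r$, take $v=(u+2j+1)\log N$. Since $2^j\le\sqrt{t/\log N}$, the threshold in (A.2) is at most $3(u+2j+1)Lb_{\mathbf l}2^j\psi_N(t)$. Since $2|Y_{J+j}|\le2^jN$, the probability that any threshold is exceeded is at most

$$\sum_{j\ge1}2^jN^{-u-2j}\le N^{-u}.$$

Outside this event, (3.1) and $\sum_{x\in X_{\mathbf l}}\phi_x\le1$ bound the error of the sampled layers by

$$3LA2^{-\beta J}\psi_N(t)\sum_{j\ge1}(u+2j+1)2^{-j/d}\le C(1+u)LN^{-\beta}\psi_N(t).$$

Adding (A.1) proves Theorem 1.

For the corollary, couple the runs for different $N$ arbitrarily and put

$$W_t=\sup_{N\ge N_0}\frac{2\|F_t^N-F_t\|_\infty}{LN^{-\beta}\psi_N(t)}.$$

For $u\ge2$, we have $\mathbb P(W_t>2C(1+u))\le\sum_{N\ge3}N^{-u}\le3^{2-u}$. Hence $\mathbb EW_t$ is bounded by a constant depending only on $d$. The second inequality of the corollary follows from $F_t(\theta_t^N)-\min F_t\le2\|F_t^N-F_t\|_\infty$, and the first from $1-e^{-x}\le x$. ∎

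### A.4 Proof of Theorem 2

Put $\bar f=f/n$. For $I\subset[n]$ and a cell $V$, define

$$Z_I=\sum_{t\in I}(g_t-\bar f),\qquad \Omega(V,I)=\sup_{\theta,\theta'\in V}|Z_I(\theta)-Z_I(\theta')|.$$

The following standard chaining bound is uniform over each cell. It therefore applies to survivors, even though they depend on the permutation.

**Lemma 2.** *For a fixed set $I$ and fixed cells $V_1,\dots,V_M$ of level $j$,*

$$\max_i\Omega(V_i,I)\le2\sqrt d\,L2^{-j}|I|,\qquad \mathbb E\max_i\Omega(V_i,I)\le CL2^{-j}\sqrt{|I|\log(2M)}.$$

*Proof.* The first bound follows from the Lipschitz property. For the second, let $a_l(\theta)$ be the anchor of the level-$l$ cell containing $\theta$. By continuity,

$$Z_I(\theta)-Z_I(a_j(\theta))=\sum_{l\ge j}\big[Z_I(a_{l+1}(\theta))-Z_I(a_l(\theta))\big].$$

As $\theta$ ranges over the $M$ cells, the $l$-th term ranges over at most $M_l=M2^{d(l+1-j)}$ random variables. Each is a centered sum $X$ of $|I|$ draws without replacement from numbers in $[-\rho_l,\rho_l]$, where $\rho_l=\sqrt dL2^{-l}$. Such a sum satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2|I|\rho_l^2/2}$ for all real $\lambda$ (Hoeffding 1963, Section 6). The expected largest absolute value of the $l$-th term is therefore at most $\rho_l\sqrt{2|I|\log(2M_l)}$. Summing over $l$ proves the claim. ∎

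Fix a minimizer $\theta^\star$ of $f$. Let $V_j$ be the cell of level $J+j$ containing it, and let $\vartheta_j$ be the survivor of $V_j$. For $j<H$, let $I_j$ be the deterministic set of $m_j$ steps used to select $\vartheta_j$.

Since $\vartheta_{j+1}$ takes part in that match, $\sum_{t\in I_j}(g_t(\vartheta_j)-g_t(\vartheta_{j+1}))\le0$. Consequently,

$$\bar f(\vartheta_j)-\bar f(\vartheta_{j+1})\le\Omega(V_j,I_j)/m_j.$$

Also, $\bar f(\vartheta_H)-\bar f(\theta^\star)\le\sqrt dL2^{-J-H}$. Summing these bounds and applying Lemma 2 with $M=1$ gives

$$\mathbb E[\bar f(\vartheta_0)-\bar f(\theta^\star)]\le CL2^{-J-H}\Big(1+\sum_{j<H}\mu_j^{-1/2}\Big).$$

If $d\ne2$, the last sum is bounded, and summing a geometric series gives $\Lambda(H+1)\le C2^{H/\gamma}$. Since $m<\Lambda(H+1)$, we obtain $2^{-H}\le Cm^{-\gamma}$. If $d=2$, the sum equals $H$ and $\Lambda(H)=H4^H$. Then $2^{-H}\le2\sqrt{(H+1)/m}$ and $H+1\le C\log 2n$. In all cases, because $2^{-J}\le CN^{-1/d}$,

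$$\mathbb E[f(\vartheta_0)-\min f]\le CL\ell_nN^{-1/d}\,nm^{-\gamma}.\tag{A.3}$$

It remains to control the scores. Since $Z_{[n]}=0$,

$$\hat f_V-f(\vartheta_V)=-\frac n{n-m}\big(Z_{[m]}(\vartheta_V)-Z_{[m]}(a_V)\big).$$

As $m\le n/2$, this is at most $2\Omega(V,[m])$ in absolute value. Choosing the smallest score therefore gives

$$f(\theta^N)\le f(\vartheta_0)+4\max_V\Omega(V,[m]).$$

There are at most $N/2$ workers, so Lemma 2 bounds the expectation of the last term by $CLN^{-1/d}\psi_N(m)$. With (A.3) and the choice of $m$, this proves the bound in expectation. The deterministic bound follows from $f(\vartheta_0)-\min f\le\sqrt d\,nL2^{-J}$ and the first inequality of Lemma 2. ∎

### A.5 Proof of Theorem 3

Put $s=d+1$ for $R_{\rm mix}$ and $s=1$ for $R_{\rm Lip}$. Both quantities are proportional to $L$, and we write $R$ for the relevant one divided by $L$. By rescaling, it suffices to use smooth components whose partial derivatives of order at most $s$ are bounded by $C$.

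Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. For an open cube $S$ with center $x$ and side $h\le1$, put $\chi_S(\theta)=\chi((\theta-x)/h)$. The *core* of $S$ is the concentric cube of side $h/2$, on which $\chi_S=1$. The derivatives of $h^s\chi_S$ of order at most $s$ are bounded by $C$.

#### A.5.1 Two lemmas on exchangeable sequences

The first lemma hides a prescribed sum from an observer who sees at most half of the terms.

**Lemma 3.** *For every $|Z|\le n$ there is an exchangeable vector $\zeta(Z)\in[-3,3]^n$ with sum $Z$ and the following property. For $m\le n/2$, the laws of the first $m$ entries of $\zeta(Z)$ and $\zeta(0)$ are within total variation distance $\pi\sqrt m\,|Z|/n$.*

*Proof.* Let $U_1,\dots,U_n$ be independent with density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and let $\bar U$ be their average. Set $\zeta_i(Z)=Z/n+U_i-\bar U$.

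Adding $h=Z/(n-m)$ to $U_1,\dots,U_m$ turns the first $m$ entries of $\zeta(0)$ into those of $\zeta(Z)$. For one coordinate, the squared Hellinger distance caused by this shift is

$$\int\big(\sqrt{p(u-h)}-\sqrt{p(u)}\big)^2\,\mathrm du\le h^2\int\big((\sqrt p)'\big)^2=\frac{\pi^2h^2}4.$$

The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds total variation. The required distance is thus at most $\pi\sqrt m|h|/2\le\pi\sqrt m|Z|/n$. ∎

The second lemma limits the evidence available when only a few terms are missing. Let $n_1=\lceil n/2\rceil$. Call a random vector in $\{0,1\}^n$ *high* if it is uniform among the vectors with $n_1$ ones, and *low* if it is uniform among those with $n_1-\Delta$ ones.

**Lemma 4.** *Let $256\le k\le n$ and $1\le\Delta\le k/8$ be integers. For every event $E$ determined by the first $n-k$ entries,*

$$\mathbb P_{\rm high}(E)\le\tfrac1{16}+e^{8+16\Delta^2/k}\,\mathbb P_{\rm low}(E).$$

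*Proof.* Write the number of ones in the prefix as $n_1-y$. Under the high law, $y$ is hypergeometric with mean at least $k/2$ and variance at most $k/4$. By Chebyshev's inequality, $y\ge k/2-2\sqrt k$ with probability at least $15/16$.

Consider a prefix with $k/2-2\sqrt k\le y\le k$, and put $\rho=2\sqrt k+\Delta\le k/4$. Its probabilities under the two laws are $\binom ky/\binom n{n_1}$ and $\binom k{y-\Delta}/\binom n{n_1-\Delta}$. Since $\binom n{n_1-\Delta}\le\binom n{n_1}$, their ratio is at most

$$\prod_{j=y-\Delta+1}^y\frac{k-j+1}j\le\Big(\frac{k/2+\rho}{k/2-\rho}\Big)^\Delta\le e^{8\rho\Delta/k}\le e^{8+16\Delta^2/k}.$$

The last step uses $16x\le8+8x^2$ with $x=\Delta/\sqrt k$. ∎

#### A.5.2 The two kinds of decoy

Take $B$ disjoint open cubes in $\Theta$, called *blocks*. Each block contains $Q$ disjoint open cubes, called *sites*. Fix numbers $a>0$ and $w\ge a\Delta$, where the integers $k$ and $\Delta$ satisfy

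$$B\ge2^{24},\qquad BQ\ge32N,\qquad256\le k\le n/4,\qquad1\le\Delta\le\psi_B(k)/8.\tag{A.4}$$

For a site $z$, let $E_z$ be the event that the scheme makes more than $k$ evaluations in $z$ during the first $2k$ steps. At most $2N$ of these events can occur together.

Suppose that each block $b$ has a *blank* law, and that each site $z\subset b$ has a *loaded* law. Each is the law of an exchangeable sequence $(u_1,\dots,u_n)$ of functions vanishing outside $b$. Writing $u=\sum_iu_i$, we require two properties.

- **(H1)** Under the blank law, $u=0$. Under the loaded law of $z$, we have $u\le w$ everywhere, $u\le w-a\Delta$ outside $z$, and $u=w$ at some point of the core of $z$.
- **(H2)** Let any scheme be run on $g_t=v_t-u_t$, with fixed functions $v_t$. Then the probability of $E_z$ under the loaded law of $z$ exceeds its probability under the blank law by at most $1/4$.

**Lemma 5.** *Under (A.4), (H1) and (H2), every single-pass scheme has expected error at least $a\Delta/4$ on some components of the form*

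$$f_i=-\sum_bu_{b,i}-a\sum_z\xi_{z,i}\chi_z,\tag{A.5}$$

*where $|\xi_{z,i}|\le1$ and each $(u_{b,i})_i$ is a realization of a blank or loaded law of block $b$.*

*Proof.* Set $\xi_{z,i}=X_{z,i}-(n_1-\Delta)/n$, where $X_z$ is high or low. Then $\sum_i\xi_{z,i}$ equals $\Delta$ or $0$, respectively. In each block $b$, independently mark a uniformly chosen site $z_b$. A block has one of three types.

| Type | Law of $(u_{b,i})_i$ | Marked site | Other sites |
|---|---|---|---|
| I | blank | high | high |
| II | loaded at $z_b$ | low | high |
| III | loaded at $z_b$ | high | high |

Given the types and marks, all the sequences are independent. Under $\mathbb P_0$, the blocks are independently of type I or II with equal probabilities. Let $\mathbb P_b^{\rm I}$, $\mathbb P_b^{\rm II}$ and $\mathbb P_b^{\rm III}$ be obtained from $\mathbb P_0$ by fixing the type of block $b$. Then $\mathbb P_b^{\rm I}\le2\mathbb P_0$ and $\mathbb P_b^{\rm II}\le2\mathbb P_0$. The components are exchangeable under each of these laws, so we may take $g_t=f_t$.

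By (H1), $f\ge-w$ on blocks of types I and II, and $f=0$ outside the blocks. On a block of type III, $f$ takes the value $-w-a\Delta$. Under $\mathbb P_b^{\rm III}$, the error is therefore at least $a\Delta$ unless $\hat\theta\in b$.

*Step 1: the marked site is often missed.* Condition on the marks, all vectors $X_z$ and the other blocks, and apply (H2). This gives $\mathbb P_b^{\rm III}(E_{z_b})\le\frac14+\mathbb P_b^{\rm I}(E_{z_b})$. Under $\mathbb P_b^{\rm I}$, the mark $z_b$ is independent of the run. Hence

$$\frac1B\sum_b\mathbb P_b^{\rm III}(E_{z_b})\le\frac14+\frac2{BQ}\sum_z\mathbb P_0(E_z)\le\frac14+\frac{4N}{BQ}\le\frac38.\tag{A.6}$$

*Step 2: a missed site cannot be recognized.* Condition on everything except $X=X_{z_b}$, including the randomness of the scheme. The conditioning variables have the same law under $\mathbb P_b^{\rm III}$ and $\mathbb P_b^{\rm II}$. The scheme becomes a deterministic procedure that reads $X_t$ when it evaluates $g_t$ in $z_b$.

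Let $E$ be the event that it reads at most $n-k$ entries and returns a point of $b$. Since it cannot revisit a step, $E$ contains $\{\hat\theta\in b\}\setminus E_{z_b}$.

By exchangeability, any sequence of answers at distinct positions has the same probability as at positions $1,2,\dots$. Under either law we may therefore suppose that the $i$-th entry read is $X_i$. Then $E$ is determined by $X_1,\dots,X_{n-k}$. By (A.4), $e^{8+16\Delta^2/k}\le e^8B^{1/4}\le B/16$. Applying Lemma 4 and removing the conditioning gives

$$\mathbb P_b^{\rm III}\big(\{\hat\theta\in b\}\setminus E_{z_b}\big)\le\frac1{16}+\frac B{16}\mathbb P_b^{\rm II}(\hat\theta\in b)\le\frac1{16}+\frac B8\mathbb P_0(\hat\theta\in b).$$

The average of the right-hand side over $b$ is at most $3/16$. With (A.6), some $b$ has $\mathbb P_b^{\rm III}(\hat\theta\in b)\le9/16$. The expected error under this law is at least $7a\Delta/16$, and the lemma follows. ∎

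#### A.5.3 A single hidden bump

We also need the classical hidden-bump bound. Divide $\Theta$ into $\nu^d$ equal cubes, with $\nu=\lceil(2nN+2)^{1/d}\rceil$. Choose one cube $S$ uniformly, and let every component equal $-\nu^{-s}\chi_S$.

When the scheme is run on zero components, its evaluations and output meet at most $nN+1$ of the open cubes. With probability at least $1/2$, $S$ is not among them. The actual run is then identical and has error $n\nu^{-s}$. Thus

$$R\ge c\,n^{1-s/d}N^{-s/d}.\tag{A.7}$$

This proves the theorem for $n<1024$. From now on, $n\ge1024$. Note that $\psi_B(k)/8\ge1$ whenever $B\ge2^{24}$ and $k\ge256$.

#### A.5.4 Proof of part 1

Here $s=d+1\ge3$. Let $q$ be the smallest positive integer with $q^d\ge2^{24}$ and $q^{2d}\ge32N$. Divide $\Theta$ into $B=q^d$ equal blocks, and divide the core of each block into $Q=q^d$ equal sites. Set

$$k=\lfloor n/4\rfloor,\quad \Delta=\Big\lfloor\frac{\psi_B(k)}8\Big\rfloor,\quad \eta=\frac1{4\pi(d+2)},\quad w=\eta\sqrt n\,q^{-s},\quad a=\frac{\eta\,q^{-2s}}{16d^2}.$$

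Then (A.4) holds. Since $\Delta\le\sqrt{nd\log q}\le dq\sqrt n$ and $s\ge3$,

$$a\Delta\le\frac{\eta\sqrt n\,q^{1-2s}}{16d}\le\frac w{16dq^2}.\tag{A.8}$$

In a block with center $x_b$, use the coordinates $y=q(\theta-x_b)$. Let $y_z$ be the center of site $z$, and expand

$$p_z(y):=1-\frac{\|y-y_z\|^2}d=\sum_{j=0}^{d+1}\kappa_{z,j}P_j(y),$$

where $(P_0,\dots,P_{d+1})=(1,y_1,\dots,y_d,\|y\|^2)$. We have $|\kappa_{z,j}|\le1$, and $0\le p_z\le1$ on the block. Using independent vectors $\zeta^{(j)}$ from Lemma 3, define

$$u_i=q^{-s}\chi(y)\sum_{j=0}^{d+1}\zeta_i^{(j)}(Z_j)\,P_j(y).$$

Take $Z_j=0$ for the blank law, and $Z_j=\eta\sqrt n\,\kappa_{z,j}$ for the loaded law of $z$.

The blank sum is zero. The loaded sum is $u=w\chi p_z\le w$, with equality at $y_z$. Outside $z$ we have $\|y-y_z\|\ge1/(4q)$, so $u\le w-w/(16dq^2)$. With (A.8), this proves (H1).

By Lemma 3, the two laws of $(u_1,\dots,u_{2k})$ are within total variation distance $(d+2)\pi\eta\sqrt{2k/n}\le1/4$. This proves (H2).

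The blocks are disjoint with side $1/q$, and the sites are disjoint with side $1/(2q^2)$. The components (A.5) therefore have derivatives of order at most $s$ bounded by $C$. Finally, $q^2\le CN^{1/d}$ and $B\ge\sqrt N$, so Lemma 5 gives

$$R\ge ca\Delta\ge cN^{-1-1/d}\psi_N(n).$$

#### A.5.5 Proof of parts 2 and 3

Let $q$ be the smallest positive integer with $q^d\ge\max\{2^{24},32N\}$. Divide $\Theta$ into $B=q^d$ equal blocks, each of which is its own single site, and put $a=q^{-s}$. We claim that, for every integer $256\le k\le n/4$,

$$R\ge cN^{-s/d}\min\{nk^{-\gamma},\psi_N(k)\}.\tag{A.9}$$

Suppose first that $d\ge2$ and $s=1$. Divide the core of a site $z$ into $\nu^d$ equal cubes, with $\nu=\lceil(4k)^{1/d}\rceil\le n$. The blank law is $u_i=0$. The loaded law chooses one of these cubes, $S$, uniformly and sets $u_i=(a/\nu)\chi_S$ for all $i$. Then (A.4) and (H1) hold with

$$w=na/\nu,\qquad \Delta=\lfloor\min\{n/\nu,\ \psi_B(k)/8\}\rfloor.$$

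To check (H2), use the same randomness for the scheme in both runs. The first $k$ evaluations that the blank run makes in $z$ all miss $S$ with probability at least $1-k/\nu^d\ge3/4$. In that case, the runs agree until a $(k+1)$-th point of $z$ is requested. Hence $E_z$ occurs in both runs or in neither.

Suppose next that $d=1$ and $s\in\{1,2\}$. Use $u_i=a\zeta_i(0)\chi_z$ for the blank law and $u_i=a\zeta_i(\Delta)\chi_z$ for the loaded law, with

$$w=a\Delta,\qquad \Delta=\lfloor\min\{n/(18\sqrt k),\ \psi_B(k)/8\}\rfloor\ge1.$$

Then (A.4) and (H1) hold. Lemma 3 gives (H2), because $\pi\sqrt{2k}\,\Delta/n\le\pi\sqrt2/18<1/4$.

In both cases the components have the required derivative bounds and $B\ge N$, so Lemma 5 proves (A.9).

It remains to choose $k$. Write $\omega(k)=nk^{-\gamma}$, and let $k$ be the largest integer in $[256,n/4]$ with $\psi_N(k)\le4\omega(k)$. It exists because $\psi_N(256)\le256\le4\omega(256)$. By definition, $\Psi_N(n)\le5\omega(k)$, so it suffices to prove $R\ge cN^{-s/d}\omega(k)$.

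- If $k<\lfloor n/4\rfloor$, then $\omega(k)\le2\omega(k+1)<\psi_N(k+1)/2\le\psi_N(k)$, and (A.9) applies.
- If $k=\lfloor n/4\rfloor$ and $d=1$, then $\omega(k)\le5\sqrt k\le5\psi_N(k)$, and (A.9) applies again.
- If $k=\lfloor n/4\rfloor$ and $d\ge2$, then $\omega(k)\le Cn^{1-1/d}$, and (A.7) applies. ∎

### A.6 Proof of Proposition 2

Under Assumption 2, run the tournaments in the first pass with $m=\lfloor n/2\rfloor$. In the second pass, compute $f$ exactly at the survivor of every worker and return the best one. The claim follows from (A.3), whose proof holds for every $1\le m\le n/2$.

Under Assumption 1, run Algorithm 1 in the first pass. Form $\tilde F$ in the same way as $F_n^N$, but with $r$ defined by $4^r\le n<4^{r+1}$. Put $i=\lfloor J/d\rfloor$, and minimize $\tilde F$ on each of the $2^{di}\le N$ closed dyadic cubes of side $2^{-i}$. In the second pass, compute $f$ at these minimizers and return the best one. The error is at most $2\sup_V|\tilde F-f|$, where $V$ is a fixed one of these cubes containing a minimizer of $f$.

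As in (A.1), the discarded layers contribute at most $CL2^{-\beta J}\sqrt n$. Now let $k(\mathbf l)=J+j$ with $1\le j\le r$. The number of $x\in X_{\mathbf l}$ for which $\phi_x$ does not vanish identically on $V$ is at most

$$2^{d+d\max\{|\mathbf l|_\infty-i,\,0\}}\le2^{2d+j+d\delta(\mathbf l)}.$$

Since $2^j\le\sqrt n$, the threshold in (A.2) is at most $3Lb_{\mathbf l}2^j\sqrt n\,v$ for $v\ge1$. A union bound and integration over $v$ show that the expected largest error among these coefficients is at most $CLb_{\mathbf l}2^j\sqrt n\,(j+\delta(\mathbf l))$. Summing over $\mathbf l$ with (3.1), we obtain

$$\mathbb E\sup_V|\tilde F-f|\le CL2^{-\beta J}\sqrt n\Big(1+\sum_{j\ge1}j2^{-j/d}\Big)\le CLN^{-1-1/d}\sqrt n.\qquad∎$$
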